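# How Much Curvature Does Best-of-$k$ Cost? The Landscape of Pass@K Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Pass-at-$k$ Policy Optimization (PKPO) provides unbiased gradients of max@k, the expected best reward among $k$ independent samples. A maximum of concave functions need not be concave, so it is unclear whether an easy reward stays easy under this objective. We determine how much of the reward's curvature survives. For a Gaussian policy on $\mathbb R^d$ and a $\mu$-strongly concave reward, max@k is $\kappa\mu$-strongly concave in the policy mean, where the best constant $\kappa$ satisfies
$$\frac1\kappa-1\;\asymp\;k^{2/d}\min\Big\{1,\sqrt{\tfrac{\ln k}{d}}\Big\}.$$

The implied constants are absolute. The result needs no smoothness and holds for every policy variance. Almost all curvature is therefore retained until $k$ is exponential in $d$. As a consequence, PKPO with linear features reaches the global optimum at rate $1/T$ on strongly concave task sets.

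We also identify where this behaviour ends. We characterize the noise densities for which max@k is jointly concave in the mean and a scalar scale. With one scale per coordinate, optimization is NP-hard for every $k\ge2$. In one dimension, a reward with a single peak has no spurious optima, but a reward with a single valley can acquire infinitely many.

## 1 Introduction

A policy that is given several attempts is naturally trained on the best of them. Walder and Karkhanis [WK25] showed how to do this by transforming each batch of rewards before an ordinary policy gradient step. They illustrate the objective with a Gaussian policy on a line, and read off the optimal mean for each $k$ from the zero crossing of the derivative.

This raises a question about the objective itself: when does a zero gradient identify the optimum, and how strongly does the gradient pull towards it? For $k=1$ and a concave reward the answer is immediate, since averaging translates of a function preserves its modulus of concavity. For $k\ge2$ we average the functions $\theta\mapsto\max_i g(\theta+\sigma Z_i)$, which have a convex kink wherever the winning sample changes. The kinks work against the curvature of $g$. We determine how much of it they can cancel.

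**Related Literature.** Gradient estimators for max@k were developed in [KPKI22, TZSM25, WK25, TNP+26]. Optimal policies under KL regularization are derived in [MMFK26]. For finite MDPs, [PBC26] prove that exact max@k planning is NP-hard but can be approximated efficiently.

The closest work is that of Nishimori and Parmas [NP26], who also study isotropic Gaussian policies and strongly concave rewards. They observe on a one-dimensional quadratic that a larger $k$ damps the gradient, and they prove upper bounds on the gradient norm for smooth rewards. A convergence rate requires a bound in the opposite direction. We prove one whose dependence on both $k$ and $d$ is optimal.

Our starting point is classical. By theorems of Prékopa [Pré73] and Borell [Bor75], the quantiles of a jointly convex loss are convex in the decision variable; see [KK96]. Plain concavity of max@k in the mean follows at once, and we do not claim that step as new. It gives no positive modulus, however. For the soft maximum $r^{-1}\ln\mathbb E e^{rg}$, the Brascamp–Lieb inequality [BL76] gives the modulus $\mu/(1+r\mu\sigma^2)$, which vanishes as the maximum hardens.

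The exponent $2/d$ is familiar from the *value* of the best of $k$ samples in random quantization and random search [GL00, MCR+20]. One of our steps uses the quantile differentiation technique of [GLS00]. The $k=1$ cases of our one-dimensional results are classical [Sch51, Ibr56].

**Overview and Contributions.** Section 2 characterizes the noise densities that give joint concavity in mean and scale. Section 3 proves our main result, the sharp curvature bound of Theorem 2. Section 4 deduces global convergence of PKPO. Section 5 treats the toy example and gives two settings in which $k\ge2$ behaves much worse than $k=1$. All results concern continuous actions with additive noise, and we make no claim about softmax language models.

**How to Apply these Results.** For concave rewards, fix the shape of the covariance and learn the mean and a single scale. Every stationary point is then globally optimal, for every $k$. For smooth, strongly concave rewards, passing from $k=1$ to a larger $k$ multiplies the worst-case condition number in the mean by $1+o(1)$ when $\ln k=o(d)$. In low dimension the factor is of order $k^{2/d}$.

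## 2 Concave Rewards

The policy draws $x=\theta+\sigma Z$, where $\theta\in\mathbb R^d$ and $\sigma>0$. For a reward $g:\mathbb R^d\to\mathbb R$ and i.i.d. copies $Z_i$ of $Z$, the max@k objective is
$$J_k(\theta,\sigma)=\mathbb E\max_{i\le k}g(\theta+\sigma Z_i).$$
Except in Lemma 1 and Theorem 1, $Z$ is standard Gaussian and $|g|$ grows at most polynomially. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

### 2.1 Max@k as an Average of Quantiles

The smallest and second smallest of $k$ independent uniform variables have densities
$$w_1(\alpha)=k(1-\alpha)^{k-1},\qquad w_2(\alpha)=k(k-1)\alpha(1-\alpha)^{k-2}.$$
Let $q(\theta,\sigma,\alpha)=\max\{t:\mathbb P[g(\theta+\sigma Z)\ge t]\ge\alpha\}$. This is nonincreasing in $\alpha$, and it has the law of the reward when $\alpha$ is uniform. Hence
$$J_k(\theta,\sigma)=\int_0^1q(\theta,\sigma,\alpha)\,w_1(\alpha)\,d\alpha.\tag{1}$$
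We use two published inequalities.

**Lemma 1.** *Let $Z$ have a positive density $\psi$ on $\mathbb R^d$.*

*(a) [Pré73] If $\psi$ is log-concave and $\mathcal C\subset\mathbb R^m\times\mathbb R^d$ is convex, then $\zeta\mapsto\ln\mathbb P[(\zeta,Z)\in\mathcal C]$ is concave.*

*(b) [Bor75] If $\psi^{-1/d}$ is convex, then for nonempty convex sets $A_0,A_1$ and $r\in(0,1)$,*
$$\mathbb P[Z\in(1-r)A_0+rA_1]\ge\min\{\mathbb P[Z\in A_0],\mathbb P[Z\in A_1]\}.$$

### 2.2 Joint Concavity in Mean and Scale

For $k=1$, concavity is preserved by any noise. For general $k$ there is an exact condition, which Gaussian, Laplace and Student densities satisfy.

**Theorem 1.** *Let $Z$ have a continuous positive density $\psi$ and a finite mean. The following are equivalent.*

1. *$\psi^{-1/d}$ is convex.*
2. *$J_k$ is jointly concave in $(\theta,\sigma)$ for every $k$ and every concave $g$ that is integrable under all of the policies.*
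3. *For $g(x)=-|x|$, the function $J_k(\cdot,1)$ is concave for infinitely many $k$.*

*Proof.* Assume 1. Fix $\alpha$ and two parameter pairs $(\theta_j,\sigma_j)$, $j=0,1$, with quantiles $q_j$. The sets $A_j=\{z:g(\theta_j+\sigma_jz)\ge q_j\}$ are convex and have probability at least $\alpha$. Put $(\theta,\sigma)=(1-r)(\theta_0,\sigma_0)+r(\theta_1,\sigma_1)$ and $r'=r\sigma_1/\sigma$. For $z_j\in A_j$,
$$\theta+\sigma\big((1-r')z_0+r'z_1\big)=(1-r)(\theta_0+\sigma_0z_0)+r(\theta_1+\sigma_1z_1).$$
So $g(\theta+\sigma z)\ge(1-r)q_0+rq_1$ on the set $(1-r')A_0+r'A_1$, which has probability at least $\alpha$ by Lemma 1(b). Thus $q$ is concave in $(\theta,\sigma)$, and (1) gives 2.

Statement 3 is a special case of 2. Appendix A.1 shows that 3 implies 1. ∎

## 3 Strongly Concave Rewards

A function $g$ is $\mu$-strongly concave if $g+\mu|\cdot|^2/2$ is concave. Let $\kappa(k,d)$ be the largest number such that $J_k(\cdot,\sigma)$ is $\kappa(k,d)\mu$-strongly concave for all $\mu,\sigma>0$ and all $\mu$-strongly concave $g$. Clearly $\kappa(1,d)=1$. Define
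$$B=B(k,d)=k^{2/d}\min\Big\{1,\sqrt{\tfrac{\ln k}{d}}\Big\}.$$

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for all $k\ge2$ and $d\ge1$,*
$$1+cB\;\le\;\frac{d}{\mathbb E\min_{i\le k}|Z_i|^2}\;\le\;\frac1{\kappa(k,d)}\;\le\;1+CB.$$

The first two inequalities come from the reward $-|x|^2/2$. The last says that no reward is worse than this one by more than a constant factor in $1/\kappa-1$.

The idea is to follow the mean of the winning sample, which equals $\theta$ plus the mean winning noise. When $\theta$ moves, one of these two means must move. Moving the winning sample has a quadratic cost because the reward is strongly concave. Moving the winning noise has a quadratic cost because the Gaussian density is strongly log-concave. The second cost is measured in log-probability, and Lemma 2 converts it into reward.

### 3.1 A Tilted Objective

Put $f(x)=-g(\sigma x)/(\mu\sigma^2)$ and $L(\theta)=\mathbb E\min_if(\theta+Z_i)$. Then $f$ is $1$-strongly convex and $J_k(\theta,\sigma)=-\mu\sigma^2L(\theta/\sigma)$. It therefore suffices to bound the modulus of convexity of $L$.

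We may assume that $f$ is smooth. Indeed, $\mathbb Ef(\cdot+\varepsilon Z)$ is smooth and $1$-strongly convex. Its objective converges pointwise to $L$ as $\varepsilon\to0$ by dominated convergence, and a modulus of convexity passes to pointwise limits.

We introduce a tilt $y\in\mathbb R^d$ and write $\zeta=(\theta,y)$. The function
$$h_y(x)=f(x)-y\cdot x+\tfrac12|y|^2=\big(f(x)-\tfrac12|x|^2\big)+\tfrac12|x-y|^2$$
is jointly convex in $(x,y)$ and $1$-strongly convex in $x$. By Lemma 1(a),
$$\ell(\zeta,t)=\ln\mathbb P[h_y(\theta+Z)\le t]$$
is jointly concave. For $t>\min h_y$, the sublevel set is compact and its boundary contains no critical point of $h_y$. So $\ell$ is smooth there, with $\partial_t\ell>0$.

For $\alpha\in(0,1)$, define $Q(\zeta,\alpha)$ by $\ell(\zeta,Q)=\ln\alpha$. It is smooth, and it is convex in $\zeta$ because its epigraph is $\{\ell\ge\ln\alpha\}$. Set
$$A=\{z:h_y(\theta+z)\le Q\},\qquad b=\mathbb E[Z\mid Z\in A],\qquad\lambda=\partial_t\ell(\zeta,Q).$$
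All three depend on $(\zeta,\alpha)$. Shifting the Gaussian density gives, for $u\in\mathbb R^d$,
$$\ell(\theta+u,y,Q)=\ln\alpha+\ln\mathbb E\big[e^{u\cdot Z}\mid Z\in A\big]-\tfrac12|u|^2.\tag{2}$$
Differentiating (2) and using the concavity of $\ell$, we obtain for unit vectors $v$
$$\nabla_\theta\ell(\zeta,Q)=b,\qquad\operatorname{Var}[v\cdot Z\mid Z\in A]\le1.\tag{3}$$

Let $F(\zeta)=\mathbb E\min_ih_y(\theta+Z_i)$, so that $F(\theta,0)=L(\theta)$. Let $N(\zeta)$ be the mean of the $Z_i$ that attains this minimum. Call $\alpha$ the *rank* of $z$ if $h_y(\theta+z)=Q(\zeta,\alpha)$. Ranks are uniform. Given that the second best sample has rank $\alpha$, the winning noise has the law of $Z$ conditioned on $A$. Hence
$$F=\int_0^1Q\,w_1\,d\alpha,\qquad N=\int_0^1b\,w_2\,d\alpha.\tag{4}$$

Difference quotients of convex functions are monotone, so $F$ is convex and differentiable with $\nabla F=\int\nabla_\zeta Q\,w_1\,d\alpha$. Keeping the winner for the tilt $y$ when the tilt changes to $y'$ gives
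$$F(\theta,y')\le F(\theta,y)-(y'-y)\cdot\big(\theta+N(\theta,y)\big)+\tfrac12|y'|^2-\tfrac12|y|^2.\tag{5}$$
Equality holds at $y'=y$, and therefore
$$\nabla_yF(\theta,y)=y-\theta-N(\theta,y).\tag{6}$$

### 3.2 Converting Log-Probability into Reward

The next bound is uniform in $f$ and in the position of the policy.

**Lemma 2.** *For all $\zeta$ and $\alpha$,*
$$\lambda\le\Lambda(\alpha):=11\,\alpha^{-2/d}\min\Big\{1,\sqrt{\tfrac2d\ln\tfrac1\alpha}\Big\}.$$

*Proof.* Let $z^*$ minimize $h_y(\theta+\cdot)$, and write $Q-\min h_y=R^2/2$. By strong convexity, $A$ lies in the ball of radius $R$ about $z^*$. By convexity, $h_y(\theta+\cdot)\le Q-\varepsilon R^2/2$ on $(1-\varepsilon)A+\varepsilon z^*$. With $\varphi$ the standard Gaussian density, this gives
$$e^{\ell(\zeta,\,Q-\varepsilon R^2/2)}\ge\int_A(1-\varepsilon)^d\,\varphi\big((1-\varepsilon)z+\varepsilon z^*\big)\,dz.$$
Both sides equal $\alpha$ at $\varepsilon=0$. Comparing right derivatives there,
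$$\tfrac12\lambda R^2\le d-\mathbb E[Z\cdot(Z-z^*)\mid Z\in A].$$

Put $\tau=\mathbb E[|Z-b|^2\mid Z\in A]/d$ and $r=|b-z^*|$. The right side is at most $d(1-\tau)+|b|r$. Also $R^2\ge\mathbb E[|Z-z^*|^2\mid Z\in A]=d\tau+r^2$. Writing $\beta=|b|/\sqrt d$, we get
$$\lambda\le\frac{2d(1-\tau)_++2|b|r}{d\tau+r^2}\le\frac{2(1-\tau)_+}{\tau}+\frac{\beta}{\sqrt\tau}.\tag{7}$$

The law of $Z$ conditioned on $A$ has relative entropy $\ln(1/\alpha)$ with respect to the law of $Z$. Its differential entropy is at most that of $\mathcal N(b,\tau I)$. Hence
$$\eta:=\tfrac2d\ln\tfrac1\alpha\;\ge\;\beta^2+(\tau-1-\ln\tau).$$
Since $\tau-1-\ln\tau\ge(1-\tau)_+^2/2$, this implies
$$\frac1\tau\le e^{1+\eta-\beta^2},\qquad(1-\tau)_+\le\min\{1,\sqrt{2\eta}\},\qquad\beta e^{-\beta^2/2}\le\min\{1,\sqrt\eta\}.$$
Substituting in (7) gives $\lambda\le(2\sqrt2+1)e^{1+\eta}\min\{1,\sqrt\eta\}$. Finally, $e^\eta=\alpha^{-2/d}$ and $(2\sqrt2+1)e<11$. ∎

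We need two integrals of $\Lambda$.

**Lemma 3.** *For $k\ge2$ and all $d$,*
$$K_1:=\int_0^1\frac{w_2^2}{w_1}\,\Lambda\,d\alpha\lesssim B.$$
*If $d\ge3$, then also $\int_0^1ke^{-k\alpha/2}\Lambda(\alpha)\,d\alpha\lesssim B$.*

The calculation is in Appendix A.2.

### 3.3 Two Bounds on the Winning Noise

For a differentiable function $H$, write $D_H(\zeta_1,\zeta_0)=H(\zeta_1)-H(\zeta_0)-\nabla H(\zeta_0)\cdot(\zeta_1-\zeta_0)$. The first bound says that the winning noise can only move if $F$ curves.

**Lemma 4.** *For all $\zeta_0,\zeta_1$,*
$$|N(\zeta_1)-N(\zeta_0)|^2\le2K_1\,D_F(\zeta_1,\zeta_0).$$

*Proof.* Fix $\alpha$, and let the subscript $j$ denote evaluation at $(\zeta_j,\alpha)$. By (2) and Jensen's inequality,
$$\ell(\theta_1+u,y_1,Q_1)\ge\ln\alpha+u\cdot b_1-\tfrac12|u|^2.$$
The concave function $\ell$ lies below its tangent plane at $(\zeta_0,Q_0)$. Using (3) and the identity $\nabla_\zeta\ell=-\lambda\nabla_\zeta Q$, this reads
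$$\ell(\theta_1+u,y_1,Q_1)\le\ln\alpha+u\cdot b_0+\lambda_0\,D_{Q(\cdot,\alpha)}(\zeta_1,\zeta_0).$$
Choosing $u=b_1-b_0$ and applying Lemma 2 gives
$$|b_1-b_0|^2\le2\Lambda(\alpha)\,D_{Q(\cdot,\alpha)}(\zeta_1,\zeta_0).$$
By (4) and Cauchy–Schwarz,
$$|N(\zeta_1)-N(\zeta_0)|^2\le\Big(\int w_2\sqrt{2\Lambda D_Q}\Big)^2\le2\int\frac{w_2^2}{w_1}\Lambda\cdot\int w_1D_Q=2K_1D_F.\qquad∎$$

The second bound says that tilting moves the winning noise only a little.

**Lemma 5.** *There is a number $K_2=K_2(k,d)$ with $0\le K_2\lesssim B$ such that, for all $\theta$ and $y$,*
$$y\cdot\big(N(\theta,y)-N(\theta,0)\big)\le K_2|y|^2.$$

*Proof.* The gradient (6) of the convex function $F(\theta,\cdot)$ is monotone, so the inequality always holds with $K_2=1$. This settles $d\le2$, where $B\ge1$.

Let $d\ge3$. Fix $\theta$ and a unit vector $v$, and take $y=\varepsilon v$. For fixed $\alpha$, we have $A=\{z:f(\theta+z)-\varepsilon v\cdot z\le t(\varepsilon)\}$ for a smooth function $t$. The density of $h_y(\theta+Z)$ at $Q$ is $\alpha\lambda$. Write $\mathbb E_\alpha$ for expectation given that $Z$ has rank $\alpha$. For smooth $\chi$, the coarea formula gives
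$$\frac{d}{d\varepsilon}\mathbb E[\chi(Z)\mathbf 1_A(Z)]=\alpha\lambda\,\mathbb E_\alpha\big[\chi(Z)\,(t'(\varepsilon)+v\cdot Z)\big].$$
Taking $\chi=1$ shows that $t'=-\mathbb E_\alpha[v\cdot Z]$. Taking $\chi(z)=v\cdot z$ then gives
$$\frac{d}{d\varepsilon}(v\cdot b)=\lambda V(\alpha)\le\Lambda(\alpha)V(\alpha),\qquad V(\alpha):=\operatorname{Var}_\alpha[v\cdot Z].\tag{8}$$

We bound $V$ on average. By the law of total variance and (3), for every $a\in(0,1)$,
$$\int_0^aV(\alpha)\,d\alpha\le a\operatorname{Var}[v\cdot Z\mid\text{rank of }Z\le a]\le a.$$
Consequently $\int_0^1HV\le\int_0^1H$ for every nonincreasing $H\ge0$.

Now $w_2(\alpha)\le e^2k\cdot k\alpha e^{-k\alpha}\le6ke^{-k\alpha/2}$. So $H(\alpha)=6ke^{-k\alpha/2}\Lambda(\alpha)$ is nonincreasing and dominates $w_2\Lambda$. Integrating (8) over the tilt and against $w_2$, by Tonelli's theorem,
$$v\cdot\big(N(\theta,\varepsilon v)-N(\theta,0)\big)\le\varepsilon\int_0^1H\,d\alpha\qquad(\varepsilon\ge0).$$
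Take $K_2=\int_0^1H\,d\alpha$ and apply Lemma 3. ∎

### 3.4 Proof of Theorem 2

*The upper bound on $1/\kappa$.* Fix $\theta_0,\theta_1$ and $y$. Put $\Delta=\theta_1-\theta_0$, $\zeta_0=(\theta_0,0)$, $\zeta_1=(\theta_1,y)$ and $X=N(\zeta_1)-N(\zeta_0)$. Apply (5) at $(\theta_1,0)$, then (6) at $\zeta_0$, and then Lemma 5:
$$\begin{aligned}
D_F(\zeta_1,\zeta_0)&\le D_L(\theta_1,\theta_0)-y\cdot\big(\Delta+N(\theta_1,0)-N(\theta_0,0)\big)+\tfrac12|y|^2\\
&\le D_L(\theta_1,\theta_0)-y\cdot\Delta-y\cdot X+\big(\tfrac12+K_2\big)|y|^2.
\end{aligned}$$
By Lemma 4 the left side is at least $|X|^2/(2K_1)$. Since $y\cdot X+|X|^2/(2K_1)\ge-K_1|y|^2/2$,
$$D_L(\theta_1,\theta_0)\ge y\cdot\Delta-\tfrac12(1+K_1+2K_2)|y|^2.$$
The choice $y=\Delta/(1+K_1+2K_2)$ gives
$$D_L(\theta_1,\theta_0)\ge\frac{|\Delta|^2}{2(1+K_1+2K_2)}.$$
Hence $1/\kappa\le1+K_1+2K_2\le1+CB$.

*The lower bound on $1/\kappa$.* Take $f(x)=|x|^2/2$, and let $M=\min_i|Z_i|^2/2$. Differentiating the Gaussian density twice gives
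$$\operatorname{tr}\nabla^2L(0)=\mathbb E\Big[M\Big(\big|\textstyle\sum_iZ_i\big|^2-kd\Big)\Big]=\mathbb E\Big[M\Big(\textstyle\sum_i|Z_i|^2-kd\Big)\Big]=2\,\mathbb EM.$$
The cross terms vanish because $M$ is even in each $Z_i$. The last step is Gaussian integration by parts, as $M$ is homogeneous of degree two. Therefore
$$\kappa\le m:=\frac1d\,\mathbb E\min_i|Z_i|^2.$$
Appendix A.3 shows that
$$m\le13\,k^{-2/d},\qquad1-m\gtrsim\min\Big\{1,\sqrt{\tfrac{\ln k}{d}}\Big\}.\tag{9}$$
So $1/m-1=(1-m)/m\gtrsim B$. ∎

The condition number of a smooth, strongly concave function is the Lipschitz constant of its gradient divided by its modulus of concavity.

**Corollary 1.** *The condition number of $J_k(\cdot,\sigma)$ is at most $1+CB$ times that of $g$. For $g(x)=-|x|^2/2$ the ratio is at least $1+cB$.*

*Proof.* If $\nabla g$ is $\beta$-Lipschitz, then $\theta\mapsto g(\theta+\sigma z)+\beta|\theta|^2/2$ is convex for each $z$. Maxima and expectations preserve convexity, so $J_k+\beta|\theta|^2/2$ is convex. As $J_k$ is concave, its gradient is $\beta$-Lipschitz. Theorem 2 gives the first claim.

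For the quadratic, $J_k/|\theta|^2\to-1/2$ as $|\theta|\to\infty$, so the Lipschitz constant of the gradient is at least $1$. The modulus of concavity is at most $m$. ∎

## 4 Global Convergence of PKPO

Consider finitely many tasks $\omega$ with concave rewards $g_\omega$ and feature matrices $\Phi_\omega$ of operator norm at most one. On task $\omega$ the policy is $\mathcal N(\Phi_\omega\theta,\sigma^2I_d)$, where $\theta$ lies in a compact convex set $\Theta$. Let $\mathcal J(\theta)$ be the average of max@k over the tasks. Let $G$ satisfy $\mathbb E|\nabla g_\omega(x)|^4\le G^4$ under each of these policies.

A PKPO step draws a uniform task and $n\ge k\ge2$ samples $x_i=\Phi_\omega\theta+\sigma Z_i$, with rewards $g_i$. It forms
$$\widehat\nabla=\sum_{i=1}^ns_i\,\frac{\Phi_\omega^\top Z_i}{\sigma},\qquad s_i=\binom nk^{-1}\sum_{|I|=k,\ i\in I}\Big(\max_{j\in I}g_j-\max_{j\in I\setminus i}g_j\Big).$$
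It then moves along $\widehat\nabla$ and projects onto $\Theta$. Here $s$ is the transformation $s^{(\mathrm{loo}-1)}$ of [WK25], who show that $\widehat\nabla$ is unbiased for $\nabla\mathcal J$.

**Lemma 6.** $\mathbb E|\widehat\nabla|^2\lesssim G^2(d+\ln k)$.

*Proof.* Fix the task and omit it from the notation. In each subset $I$ only the winner contributes, and its weight is the gap $\Gamma$ between the two best rewards in $I$. By Jensen's inequality and Cauchy–Schwarz,
$$\mathbb E|\widehat\nabla|^2\le\sigma^{-2}\big(\mathbb E\Gamma^4\big)^{1/2}\Big(\mathbb E\max_{i\le k}|Z_i|^4\Big)^{1/2}.$$
The last factor is $\lesssim d+\ln k$, by a union bound applied to $\mathbb P[|Z|>\sqrt d+r]\le e^{-r^2/2}$.

By Lemma 1(a), $\ln\mathbb P[g(x)\ge t]$ is concave in $t$. So the reward has the law of $\tilde q(S)$, where $S$ is standard exponential and $\tilde q(s)$, the upper quantile at level $e^{-s}$, is concave and nondecreasing.

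The two largest of $k$ exponentials are $S'$ and $S'+E$, with $E$ an independent standard exponential. The gap $\tilde q(S'+E)-\tilde q(S')$ is nonincreasing in $S'$, and $S'$ increases stochastically with $k$. So $\Gamma$ is stochastically largest for $k=2$. The Maurey–Pisier inequality [Pis86] now gives
$$\mathbb E\Gamma^4\le\mathbb E|g(x_1)-g(x_2)|^4\le3(\pi\sigma/2)^4\,\mathbb E|\nabla g(x)|^4\lesssim\sigma^4G^4.\qquad∎$$

**Theorem 3.** *Suppose that each $g_\omega$ is $\mu$-strongly concave and that $\mathbb E_\omega\Phi_\omega^\top\Phi_\omega\succeq\nu I$ with $\nu>0$. Put $\gamma=\mu\nu/(1+CB)$. Run $T$ steps of PKPO with step sizes $2/(\gamma(t+1))$. Let $\bar\theta$ be the average of the iterates, where the iterate used at step $t$ has weight proportional to $t$. Then*
$$\max_\Theta\mathcal J-\mathbb E\mathcal J(\bar\theta)\;\lesssim\;\frac{G^2\,(d+\ln k)\,\big(1+B(k,d)\big)}{\mu\nu\,T}.$$

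*Proof.* By Theorem 2, $\mathcal J$ is $\gamma$-strongly concave. For such an objective, and unbiased gradients with second moment at most $M^2$, this scheme has expected error at most $2M^2/(\gamma(T+1))$ [LSB12]. Lemma 6 supplies $M^2$. ∎

For all $k\le e^d$ the bound is $O(G^2d/(\mu\nu T))$. In that range, the number of batches that suffices for a given accuracy does not depend on $k$.

## 5 Examples and Limitations

### 5.1 The One-Dimensional Toy Problem

The toy reward of [WK25] is $x^2$ on $[0,1]$ and zero elsewhere. It has a single peak, although it is not concave. Part (a) below justifies locating its optimum by a zero crossing. Part (b) shows that peaks and valleys, which are interchangeable for $k=1$, behave very differently for $k\ge2$. By rescaling we take $\sigma=1$.

**Theorem 4.** *Let $d=1$.*

*(a) Let $g$ be bounded, not almost everywhere constant, nondecreasing up to a point $x_0$ and nondecreasing after it. For every $k$, $J_k$ has at most one stationary point, and any such point is the global maximum.*

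*(b) For every $k\ge2$ there is a reward $g:\mathbb R\to[0,1]$, nonincreasing up to $0$ and nondecreasing after it, for which $J_k$ has infinitely many local maxima that are not global. For the same reward, $J_1$ has no local maximum.*

*Proof of (a).* Normalize so that $0\le g\le1$, and put $p_t(\theta)=\mathbb P[g(\theta+Z)>t]$. Then $J_k=\int_0^1\big(1-(1-p_t)^k\big)dt$. Given a stationary point $\theta_0$, define
$$h(x)=\int_0^{g(x)}k\big(1-p_t(\theta_0)\big)^{k-1}dt,\qquad H(\theta)=\mathbb Eh(\theta+Z).$$
Since $1-(1-p)^k$ is concave in $p$, we have $H'(\theta_0)=J_k'(\theta_0)=0$ and $J_k''(\theta_0)\le H''(\theta_0)$.

The distributional derivative $dh$ is nonnegative to the left of $x_0$ and nonpositive to the right. It is nonzero, because the integrand defining $h$ is positive for $t>\operatorname{ess\,inf}g$. Using $H'(\theta_0)=\int\varphi(\theta_0-x)\,dh(x)=0$, we get
$$H''(\theta_0)=\int(x-\theta_0)\varphi(\theta_0-x)\,dh(x)=\int(x-x_0)\varphi(\theta_0-x)\,dh(x)\le0.$$
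Equality would make $dh$ a nonzero point mass at $x_0$, contradicting $H'(\theta_0)=0$. So $J_k''<0$ at every stationary point, which proves the claim. ∎

Part (b) is proved in Appendix A.4.

### 5.2 Learning a Diagonal Covariance

Now let the policy be $\mathcal N(\theta,\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2))$, with $\theta\in\mathbb R^d$ and $\sigma\in[0,1]^d$. For $k=1$, the average objective over concave tasks is concave in $(\theta,\sigma)$. For larger $k$, the restriction to a single scale in Theorem 1 cannot be dropped.

**Theorem 5.** *For each fixed $k\ge2$ there is an $\varepsilon_k>0$ for which the following is NP-hard: given a list of concave piecewise linear rewards, approximate the best average max@k over these policies to within $\varepsilon_k$. The Lipschitz constants of the rewards can be bounded in terms of $k$ alone.*

*Proof.* For independent standard normals $\xi_i$, put $c_k=\mathbb E\max_{i\le k}\xi_i>0$ and $a_k=\mathbb E\min_{i\le k}|\xi_i|>0$. Let $r=\sqrt2\,c_k/a_k$. Given a graph on $d$ vertices, create four tasks for each edge $\{i,j\}$, with rewards
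$$x_i+x_j,\qquad-x_i-x_j,\qquad-r|x_i|,\qquad-r|x_j|.$$
The first two objectives sum to $2c_k(\sigma_i^2+\sigma_j^2)^{1/2}$ for every $\theta$. The last two are largest at $\theta=0$, where $|x_i|$ and $|x_j|$ are stochastically smallest. At $\theta=0$ the edge contributes
$$2c_k\Big(\sqrt{\sigma_i^2+\sigma_j^2}-\frac{\sigma_i+\sigma_j}{\sqrt2}\Big).$$

This is convex in $\sigma$, so the total is maximized on $\{0,1\}^d$. There an edge contributes $(2-\sqrt2)c_k$ if $\sigma_i\ne\sigma_j$, and zero otherwise. The optimal average is thus $(2-\sqrt2)c_k/4$ times the largest fraction of edges in a cut.

That fraction is at least $1/2$, and it is NP-hard to approximate within any constant factor greater than $16/17$ [Hås01]. Hence it is NP-hard to approximate within an additive $1/100$. Finally, replacing $r$ by a fixed positive rational within $\delta$ of it changes the optimum by at most $\delta a_k/2$. Take $\delta$ and $\varepsilon_k$ sufficiently small. ∎

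## 6 Conclusions and Outlook

For Gaussian policies, selecting the best of $k$ samples preserves strong concavity, and Theorem 2 gives the worst-case loss up to an absolute constant for all $k$ and $d$. The flattening in the mean seen in one-dimensional examples is of order $k^{-2}$, and it disappears when $d$ is large compared with $\ln k$.

We have not determined $\kappa(k,d)$ exactly. We conjecture that the quadratic is exactly extremal, so that $\kappa(k,d)=\mathbb E\min_i|Z_i|^2/d$. It would also be useful to know how well the optimal covariance can be approximated efficiently, and whether any class of discrete policies admits a similar theory.

## A Deferred Proofs

### A.1 Necessity in Theorem 1

Fix $\theta$, let $P(r)=\mathbb P[|\theta+Z|\le r]$, and let $v_d$ be the volume of the unit ball. For $g=-|x|$,
$$-k^{1/d}J_k(\theta,1)=\int_0^\infty\big(1-P(rk^{-1/d})\big)^k\,dr.$$
By continuity of $\psi$, the integrand tends to $\exp(-v_d\psi(-\theta)r^d)$. By positivity of $\psi$, it is at most $\exp(-c_\theta r^d)$ for $r\le k^{1/d}$, with $c_\theta>0$. The range $r>k^{1/d}$ contributes at most $k^{1/d}(1-P(1))^{k-1}\,\mathbb E|\theta+Z|$, which tends to zero. Hence
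$$-k^{1/d}J_k(\theta,1)\longrightarrow\big(v_d\,\psi(-\theta)\big)^{-1/d}\int_0^\infty e^{-r^d}dr.$$
Under statement 3, the right side is a pointwise limit of convex functions of $\theta$. So $\psi^{-1/d}$ is convex. ∎

### A.2 Proof of Lemma 3

Put $x=k\alpha$ and $\rho(x)=\sqrt{1+2\ln_+(1/x)}$, where $\ln_+=\max\{\ln,0\}$. Since $\ln k>1/2$, we have $\ln(1/\alpha)\le\rho(x)^2\ln k$. Therefore
$$\Lambda(\alpha)\le16\,B\,x^{-2/d}\rho(x).$$
For $d\ge3$ this gives
$$\int_0^1ke^{-k\alpha/2}\Lambda\,d\alpha\le16B\int_0^\infty e^{-x/2}(1+x^{-2/3})\rho(x)\,dx\lesssim B.$$
For $k\ge3$ and any $d$, we have $w_2^2/w_1=k(k-1)^2\alpha^2(1-\alpha)^{k-3}\le e^3kx^2e^{-x}$. So
$$K_1\le16e^3B\int_0^\infty(x^2+1)e^{-x}\rho(x)\,dx\lesssim B.$$
For $k=2$, we have $w_2^2/w_1=2\alpha^2/(1-\alpha)$ and $\Lambda\le11\alpha^{-2}\sqrt{(2/d)\ln(1/\alpha)}$. So
$$K_1\le22\sqrt{\frac2d}\int_0^1\frac{\sqrt{\ln(1/\alpha)}}{1-\alpha}\,d\alpha\lesssim d^{-1/2}\lesssim B.\qquad∎$$

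### A.3 Proof of the Estimates (9)

Let $P(u)=\mathbb P[|Z|^2\le du]$. For $u\le1$, the cube $[-\sqrt u,\sqrt u]^d$ shows that
$$P(u)\ge\Big(\frac{2\sqrt u}{\sqrt{2\pi e}}\Big)^d\ge(u/5)^{d/2}.$$
Also $P(1)\ge1/2$, because the median of a chi-square variable lies below its mean. Splitting the integral at $u=1$ and using $\int_0^\infty(1-P)\,du=1$,
$$m=\int_0^\infty(1-P(u))^k\,du\le\int_0^\infty e^{-k(u/5)^{d/2}}du+2^{1-k}\le10k^{-2/d}+3k^{-2}.$$
This proves the first estimate.

For the second, let $r=\min\{d,\lfloor\log_2k\rfloor\}$, and write $d=n_1+\dots+n_r$ with integers $n_j\ge d/(2r)$. Take independent chi-square variables $X_j,X_j'$ with $n_j$ degrees of freedom. Choosing one variable from each pair gives $2^r\le k$ sums, each distributed as $|Z|^2$.

Increasing functions of independent variables are associated [EPW67]. So the probability that all these sums exceed $t$ is at least $\mathbb P[|Z|^2>t]^{2^r}\ge\mathbb P[|Z|^2>t]^k$. Integrating over $t$,
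$$dm\le\sum_j\mathbb E\min\{X_j,X_j'\}=d-\frac12\sum_j\mathbb E|X_j-X_j'|.$$
For $Y=X_j-X_j'$, we have $\mathbb EY^2=4n_j$ and $\mathbb EY^4=48n_j^2+96n_j\le144n_j^2$. Hölder's inequality gives
$$\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\ge\frac23\sqrt{n_j}.$$
Hence $1-m\ge\frac13\sqrt{r/(2d)}$, and $r\ge\min\{d,\frac12\ln k\}$. ∎

### A.4 Proof of Theorem 4(b)

Write $\Psi(\theta)=\mathbb P[Z>\theta]$. We will choose points $1\le c_1<c_2<\cdots$ tending to infinity. Put $\delta_j=2k3^k\Psi(c_j)$ and $\delta=\sum_j\delta_j$; the choices will ensure $\delta\le1/2$. Define
$$g(x)=1\quad(x<0),\qquad g(x)=\sum_j\delta_j\mathbf 1\{x>c_j\}\quad(x\ge0).$$
Let $P_j(\theta)=\mathbb P[0\le\theta+Z\le c_j]$. Integrating over the sublevel sets of $g$ gives
$$J_k(\theta)-\delta=(1-\delta)\big(1-(1-\Psi(\theta))^k\big)-\sum_j\delta_jP_j(\theta)^k.\tag{10}$$
The first term on the right lies between $\Psi(\theta)/2$ and $k\Psi(\theta)$. Since $P_j(c_j)\ge1/3$, the choice of $\delta_j$ gives $J_k(c_j)<\delta$ for every $j$.

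Choose $c_1$ so that $\delta_1\le1/4$, and suppose that $c_1,\dots,c_j$ have been chosen. Because $k\ge2$, we have $P_i(\theta)^k\le\Psi(\theta-c_i)^2=o(\Psi(\theta))$ as $\theta\to\infty$. So there is a $\theta_j>c_j$ with
$$\sum_{i\le j}\delta_iP_i(\theta_j)^k\le\Psi(\theta_j)/8.$$
Choose $c_{j+1}>\theta_j$ so large that $\delta_{j+1}\le\min\{\delta_j/2,\Psi(\theta_j)/16\}$. Then $\delta\le1/2$ and $\sum_{i>j}\delta_i\le\Psi(\theta_j)/8$. By (10), $J_k(\theta_j)>\delta$.

Thus $J_k$ has a local maximum in each interval $(c_j,c_{j+1})$. None is global, since $J_k<1$ everywhere and $J_k\to1$ as $\theta\to-\infty$. Finally, part (a) applied to $-g$ with $k=1$ shows that $J_1$ has no local maximum. ∎
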